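# Optimal Sample Complexity of Non-Homogeneous Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Rademacher complexity of norm-bounded deep networks with arbitrary element-wise Lipschitz activations and arbitrary biases. Suppose the $m$ inputs have norm at most $B$, and the Frobenius norms and activation Lipschitz constants have product at most $R$. After subtracting their values at the origin, such networks have complexity $O(BR/\sqrt m)$, with no dependence on depth, width or input dimension and no logarithmic factor. The bound holds even when every neuron learns its own activation, and it is tight for each nonconstant activation at each depth. We also find the optimal dependence on the individual input norms, and prove a chain rule for group norms and learned features. Earlier bounds for general activations grow with the depth. Our result gives the optimal answer to the question of Vardi, Shamir and Srebro (2022) about deep networks with general activations.

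## 1 Introduction

Neural networks are routinely trained on fewer examples than they have parameters. A classical explanation for their generalization is that capacity depends on the magnitude of the weights more than on their number. Linear predictors are the model case: with weights of norm $R$ and inputs of norm $B$, their complexity is of order $BR/\sqrt m$ in every dimension.

Much of this picture extends to *positively homogeneous* networks, such as ReLU networks without biases. If $R$ bounds the product of the Frobenius norms, the complexity at depth $d$ is $O(BR\sqrt{d/m})$ at every width (Golowich et al., 2018). The proof moves the norm of each weight row through the activation, so all neurons of a layer can be treated as copies of one function.

That step fails for *non-homogeneous* networks, including those with biases or with tanh, softplus, GELU or SiLU activations. A neuron with row norm $a$ and bias $b$ acts through $t\mapsto(\sigma(at+b)-\sigma(b))/a$, so training chooses the nonlinearities as well as the weights. Vardi et al. (2022) handled one hidden layer and left deeper networks open. Magen and Shamir (2023) obtained a width-independent bound for deep networks, at a cost exponential in the depth. The true cost of depth without homogeneity has remained unknown.

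**Contributions.** We show that this cost is a universal constant.

1. Networks of all depths and widths, with all biases and all element-wise Lipschitz activations, together have complexity $O(BR/\sqrt m)$. A matching lower bound holds for every fixed nonconstant activation and every depth.
2. For inputs with norms $B_1\ge\dots\ge B_m$, the worst-case complexity is of order $\frac Rm\sum_iB_i/\sqrt i$. This can exceed the corresponding quantity for linear predictors by a factor of order $\sqrt{\log m}$.
3. On top of any learned feature class, a deep network has at most $1+\eta$ times the Gaussian complexity of a linear predictor, plus $O_\eta(BR/\sqrt m)$. This holds for all group norms with finite conjugate exponents.

The third result also gives a size-independent bound for networks with residual blocks.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\operatorname{conv}T$ for the convex hull of $T$. The letters $C,c$ denote positive constants whose values may change. They are universal, except that they may depend on $q$ when the exponent $q$ is present.

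### 1.1 Related Works

**Homogeneous Networks.** Neyshabur et al. (2015) proved a bound of order $2^dBR/\sqrt m$ by peeling off layers. Golowich et al. (2018) replaced $2^d$ by $\sqrt d$. They also gave a depth-independent bound with rate $m^{-1/4}$, up to logarithms. For this they observed that a deep network either has a small product of operator norms or contains a nearly rank-one layer, after which it is close to a univariate Lipschitz function. Sellke (2023) showed that decaying operator norms make later layers cheaper to peel. His bound keeps the factor $\sqrt d$ when only Frobenius norms are constrained. We use the peeling step and both observations.

**Non-homogeneous Networks.** Vardi et al. (2022) control the rescaled activations by a covering argument, losing a power of $\log m$. Magen and Shamir (2023) incur such a loss in every layer. Nakhleh and Nowak (2026) obtain growth of order $\sqrt d$, up to logarithms, for deep variation spaces built from several standard activations.

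A recent preprint (arXiv:2612.08890) also constrains operator norms, and obtains a sum over layers involving consecutive Frobenius norms. It addresses a complementary regime, in which Frobenius norms are much larger than operator norms. The restriction to element-wise activations is necessary: otherwise a single hidden layer can require exponentially many samples (Daniely and Granot, 2022; Magen and Shamir, 2023).

**Gaussian Processes.** The chain rule of Maurer (2016) loses a constant factor at each use, which compounds over layers. We apply the majorizing measure theorem (Talagrand, 2014) only to an error term, so its constant does not compound. Our covering of hidden representations resembles the attractor-dimension argument of Douady and Oesterlé (1980).

## 2 Preliminaries

**Networks and Their Norm.** A network of depth $d$ computes

$$
h_0(x)=x,\qquad h_k(x)=\sigma_k\big(W_kh_{k-1}(x)+b_k\big)\quad(1\le k<d),\qquad f(x)=W_dh_{d-1}(x)+b_d,
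$$

where $W_d$ is a row vector. The map $\sigma_k$ applies an $L_k$-Lipschitz function $\sigma_{k,j}:\mathbb R\to\mathbb R$ to coordinate $j$.

**Definition 2.1 (Norm-bounded networks).** The *norm* of a network is $\prod_{k<d}L_k\cdot\prod_{k\le d}\|W_k\|_F$. The class $\mathcal F(R)$ consists of the functions $f-f(0)$, where $f$ ranges over all networks of norm at most $R$.

The depth, widths, biases and activations all vary within this one class. In particular, it includes trainable activations. Only the product of the norms is constrained, and the biases may be arbitrarily large.

Subtracting $f(0)$ excludes unbounded constants, which have infinite complexity. Requiring $|f(0)|\le A$ instead adds at most $A/\sqrt m$ to our bounds.

**Rademacher and Gaussian Complexities.** For a sample $x_1,\dots,x_m$, let

$$
\mathcal R_m(\mathcal F)=\frac1m\mathbb E\sup_{f\in\mathcal F}\sum_i\xi_if(x_i),\qquad 
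\mathcal G_m(\mathcal F)=\frac1m\mathbb E\sup_{f\in\mathcal F}\sum_ig_if(x_i).
$$

Here the $\xi_i$ are independent uniform signs and the $g_i$ are independent standard Gaussians. Jensen's inequality gives $\mathcal R_m\le\sqrt{\pi/2}\,\mathcal G_m$.

## 3 Sample Complexity under Frobenius Norms

The results of this section are proved in Appendix C.

**Upper Bound.** We begin with inputs in a Euclidean ball.

**Theorem 3.1 (Size-independent complexity).** *There is a universal constant $C$ such that, whenever $\|x_i\|_2\le B$ for all $i$,*

$$
\mathcal R_m(\mathcal F(R))\le\frac{CBR}{\sqrt m}.
$$

This removes the depth dependence and the logarithms from the bound of Magen and Shamir (2023). Compared with Theorem 1 of Golowich et al. (2018), it drops homogeneity, permits biases, and has no factor $\sqrt d$.

A generalization bound follows in the usual way (Bartlett and Mendelson, 2002). Take i.i.d. examples with $\|x\|_2\le B$ and a $1$-Lipschitz loss with values in $[0,1]$. With probability at least $1-\delta$, every network of norm at most $R$ with $|f(0)|\le A$ satisfies

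$$
\text{population risk}\le\text{empirical risk}+\frac{C(BR+A)}{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

**Optimality.** Fixing the architecture does not improve the rate, and the factors $L_k$ cannot be left out of the norm.

**Proposition 3.2 (Lower bound for every activation).** *Fix a nonconstant Lipschitz function $\sigma$ and a depth $d$. On a suitable sample of norm $B$, the members of $\mathcal F(R)$ with depth $d$, width one and activation $\sigma$ have Rademacher complexity at least $BR/\sqrt{2m}$.*

**Inputs of Unequal Norms.** For linear predictors, $B\sqrt m$ can be replaced by $(\sum_i\|x_i\|_2^2)^{1/2}$. Non-homogeneous networks obey a different law.

**Theorem 3.3 (Optimal dependence on the input norms).** *Let $B_1\ge\dots\ge B_m\ge0$. Then*

$$
\frac{R}{4\sqrt2\,m}\sum_{i=1}^m\frac{B_i}{\sqrt i}\ \le\ \sup_{\|x_i\|_2=B_i}\mathcal R_m(\mathcal F(R))\ \le\ \frac{CR}{m}\sum_{i=1}^m\frac{B_i}{\sqrt i}.
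$$

*The lower bound holds already for width-one networks with the soft-thresholding activation.*

For $B_i=i^{-1/2}$, the sum is of order $\log m$, whereas $(\sum_iB_i^2)^{1/2}$ is of order $\sqrt{\log m}$. Non-homogeneity thus has a real effect on complexity, although it does not change the worst-case rate on a ball.

## 4 Group Norms and Learned Features

Let $1<p,q<\infty$ with $1/p+1/q=1$. For a matrix $W$ with rows $w_j$, put

$$
\|W\|_{p,q}=\Big(\sum_j\|w_j\|_p^q\Big)^{1/q}.
$$

Define $\mathcal F_q(R)$ as in Definition 2.1 with this norm, so that $\mathcal F_2(R)=\mathcal F(R)$. For a class $\mathcal H$ of vector-valued maps, let

$$
\operatorname{Lin}(\mathcal H)=\{x\mapsto\langle w,h(x)\rangle:\ h\in\mathcal H,\ \|w\|_p\le1\}.
$$

The following is our most general result. It and its corollaries are proved in Appendix D.

**Theorem 4.1 (Chain rule).** *Suppose $\|h(x_i)\|_q\le B$ for all $h\in\mathcal H$ and $i\in[m]$. For every $\eta\in(0,1]$,*

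$$
\mathcal G_m\big(\mathcal F_q(R)\circ\mathcal H\big)\le(1+\eta)R\,\mathcal G_m(\operatorname{Lin}(\mathcal H))+e^{C/\eta}\frac{BR}{\sqrt m},
$$

*where $C$ depends only on $q$.*

The left side is at least $R\,\mathcal G_m(\operatorname{Lin}(\mathcal H))$, since linear predictors are networks of depth one.

**Corollary 4.2 (Group norms).** *If $\|x_i\|_q\le B$ for all $i$, then $\mathcal R_m(\mathcal F_q(R))\le CBR\,m^{-1/\max(2,p)}$.*

Neyshabur et al. (2015) obtained width-independent bounds for ReLU networks in the range $1/p+1/q\ge1$. Lowering the outer exponent only increases the norm, so the corollary covers this range for all $1<p<\infty$.

**Corollary 4.3 (Residual blocks).** *Fix $\alpha_1,\dots,\alpha_J\ge0$ and let $S=\prod_k(1+\alpha_k)$. Consider $J$ blocks*

$$
h_k=h_{k-1}+U_k\sigma_k(V_kh_{k-1}+b_k),\qquad L_k\|U_k\|_{\rm op}\|V_k\|_F\le\alpha_k,
$$

*followed by any network of norm at most $R$. If $\|x_i\|_2\le B$, the resulting functions $f-f(0)$ have Rademacher complexity at most $CBRS(1+\log S)^{3/2}/\sqrt m$.*

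## 5 Conclusion

Under a bound on the product of Frobenius norms, deep networks on a ball have the complexity of linear predictors, whatever their biases and element-wise Lipschitz activations. The universal constant from our proof is very large, and we have not optimized it. The proof uses uniform convexity and does not cover the endpoint $(p,q)=(1,\infty)$. We also do not know whether the logarithm of $S$ in Corollary 4.3 is needed.

## A Gaussian Widths

On a finite-dimensional Euclidean space, let $X_t$ be the centered Gaussian process that is linear in $t$ and has $\mathbb EX_t^2=\|t\|^2$. The *Gaussian width* of a bounded set $T$ is $G(T)=\mathbb E\sup_{t\in T}X_t$. It is the supremum of the widths of the finite subsets of $T$.

We always give $\mathbb R^m$ the **normalized** norm $\|t\|^2=\frac1m\sum_it_i^2$. Identifying functions with their values on the sample, we have $\mathcal G_m(\mathcal F)=G(\mathcal F)/\sqrt m$.

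We use five standard facts.

**(G1) Elementary properties.** Width is nonnegative, monotone and positively homogeneous. It is unchanged by translation, negation and taking convex hulls, and $G(S+T)=G(S)+G(T)$. Orthogonal projections do not increase it. A set of diameter $\delta$ in a $k$-dimensional subspace has width at most $\delta\sqrt k$.

**(G2) Sudakov–Fernique** (Adler and Taylor, 2007, Section 2.2). Let $Y,Y'$ be finite centered Gaussian families with $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Y'_a-Y'_b)^2$ for all $a,b$. Then, for any real numbers $c_a$,

$$
\mathbb E\max_a(Y_a+c_a)\le\mathbb E\max_a(Y'_a+c_a).
$$

**(G3) Concentration** (Boucheron et al., 2013, Chapter 5). If $T$ lies within distance $\delta$ of $t_0$, then $\sup_{t\in T}X_t-X_{t_0}-G(T)$ is centered and sub-Gaussian with variance proxy $\delta^2$. Consequently, if $T_1,\dots,T_M$ lie in a common ball of radius $\delta$, then

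$$
G\Big(\bigcup_aT_a\Big)\le\max_aG(T_a)+\delta\sqrt{2\log M}.
$$

**(G4) Majorizing measures** (Talagrand, 2014, Chapter 2). There is a universal $C_0$ such that every finite set $T$ has nested partitions $\mathcal P_\nu$, $\nu\ge0$, with $\mathcal P_0=\{T\}$, $|\mathcal P_\nu|\le2^{2^\nu}$, and

$$
\sum_{\nu\ge0}2^{\nu/2}\operatorname{diam}\mathcal P_\nu(t)\le C_0G(T)\qquad\text{for all }t\in T.
$$

Here $\mathcal P_\nu(t)$ is the cell containing $t$.

**(G5) Lipschitz functions** (Kolmogorov and Tikhomirov, 1959). Let $\Lambda$ be the set of $1$-Lipschitz functions $\varphi:[-1,1]\to\mathbb R$ with $\varphi(0)=0$. For $0<\delta\le2$, it can be partitioned into at most $e^{C/\delta}$ sets of uniform diameter at most $\delta$.

For $T\subset[-1,1]^m$ we write $\Lambda\circ T=\{\varphi(t):\varphi\in\Lambda,\ t\in T\}$, where $\varphi$ acts coordinatewise.

## B Proof Overview

**Peeling at a Small Scale.** Peeling one layer replaces a set $T$ by $\Lambda\circ T$. The freedom to choose the activation adds to the width, and we cannot afford a constant for each layer. Suppose, however, that the sample splits into at most $\rho^{-4/3}$ groups within which the hidden representation varies by $\rho$. After removing the group means, each further layer costs only $O(\rho^{1/4})$.

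**Passing to a Smaller Scale.** Within about $\rho^{-1/10}$ further layers, either the representation becomes very small, or there is a run of nearly rank-one layers. After such a run, the output is determined to accuracy $\tau=\rho^{3/2}$ by a few scalar features and a table with $O(1/\tau)$ entries. There are few enough tables for a union bound. Networks with nearby scalar features then share a partition of the sample at the smaller scale $\rho^{5/4}$.

**Combining the Scales.** The table compares outputs with scalar features at distances above $\tau$. The next scale compares their widths on small subsets. Lemma D.6 combines these comparisons with relative error $O(1/\log(1/\rho))$. Along the sequence $\rho,\rho^{5/4},\rho^{25/16},\dots$, these errors form a geometric series.

## C Proofs for Section 3

The upper bounds use Theorem 4.1, whose proof is independent of this appendix.

### C.1 Proof of Theorem 3.1

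Apply Theorem 4.1 with $q=2$, $\eta=1$ and $\mathcal H=\{\mathrm{id}\}$. We have

$$
\mathcal G_m(\operatorname{Lin}(\mathcal H))=\frac1m\mathbb E\Big\|\sum_ig_ix_i\Big\|_2\le\frac B{\sqrt m}.
$$

The claim follows from $\mathcal R_m\le\sqrt{\pi/2}\,\mathcal G_m$. ∎

### C.2 Proof of Proposition 3.2

We first show that the networks approximate every linear predictor of norm at most $R$ on any finite sample. This is clear for $d=1$. For $d\ge2$, let $L$ be the least Lipschitz constant of $\sigma$, and let $a$ be a point of differentiability. Set

$$
h_1=\sigma(a+\delta\langle w,x\rangle),\qquad h_k=\sigma\big(a+h_{k-1}-\sigma(a)\big),\qquad f=\pm\frac{h_{d-1}}{\delta L^{d-1}}.
$$

This network has norm $\|w\|_2$. As $\delta\downarrow0$, the function $f-f(0)$ tends to $\pm(\sigma'(a)/L)^{d-1}\langle w,x\rangle$. Since $|\sigma'(a)|$ can be taken arbitrarily close to $L$, the approximation follows.

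Now take all $x_i$ equal, with norm $B$. Linear predictors have complexity $\frac{BR}m\mathbb E|\sum_i\xi_i|\ge BR/\sqrt{2m}$, by Khintchine's inequality. ∎

### C.3 Proof of Theorem 3.3

Apply Theorem 3.1 to each group of indices $2^j\le i<2^{j+1}$. This gives

$$
m\,\mathcal R_m(\mathcal F(R))\le CR\sum_{2^j\le m}2^{j/2}B_{2^j}.
$$

The upper bound follows because $2^{j/2}B_{2^j}\le2\sum_{2^{j-1}<i\le2^j}B_i/\sqrt i$.

For the lower bound, take $x_i=B_i\in\mathbb R$, put $B_{m+1}=0$, and let $\sigma(t)=\operatorname{sign}(t)(|t|-1)_+$. The map $t\mapsto s\,\sigma((t-a)/s)$ collapses $[a-s,a+s]$ and has slope one elsewhere. Its two weights have product one.

By composing such maps and multiplying by $R$, we obtain a member of $\mathcal F(R)$ with any prescribed slopes in $\{0,R\}$ on the intervals $[B_{i+1},B_i]$. Summation by parts and Khintchine's inequality give

$$
m\,\mathcal R_m(\mathcal F(R))\ge R\sum_i(B_i-B_{i+1})\,\mathbb E(\xi_1+\dots+\xi_i)_+\ge\frac R{2\sqrt2}\sum_i(B_i-B_{i+1})\sqrt i.
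$$

The last sum equals $\sum_iB_i(\sqrt i-\sqrt{i-1})$, which is at least $\frac12\sum_iB_i/\sqrt i$. ∎

## D Proofs for Section 4

Throughout, $B,R>0$ and $r=\max(p,q)\ge2$.

### D.1 Normalized Networks

Fix $\beta>0$ with $\beta B\le1$. None of the constants below depends on $\beta$.

A *normalized network* $N$ consists of a feature map $h_0\in\beta\mathcal H$ and layers $h_k=\sigma_k(W_kh_{k-1})$, $k\ge1$, such that:

- $\|W_k\|_{p,q}\le1$;
- every $\sigma_{k,j}$ is $1$-Lipschitz and vanishes at $0$;
- all sufficiently late layers are the identity map of $\mathbb R$.

We regard $h_k$ as a function of the sample index $i$. The output $f_N\in\mathbb R^m$ is the eventual value of $h_k$. Let $\mathcal N$ be the set of normalized networks. For $\mathcal B\subset\mathcal N$, write

$$
f(\mathcal B)=\{f_N:N\in\mathcal B\},\qquad T_k(\mathcal B)=\{\langle w,h_k^N\rangle:N\in\mathcal B,\ \|w\|_p\le1\}.
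$$

We claim that

$$
\frac\beta R\,\big(\mathcal F_q(R)\circ\mathcal H\big)\subset f(\mathcal N).\tag{1}
$$

A network of norm zero contributes the zero function. For any other network, let $c_k=\prod_{l\le k}L_l\|W_l\|_{p,q}$, with $c_0=1$, and let $e_k=W_kh_{k-1}(0)+b_k$. The representations $\beta(h_k-h_k(0))/c_k$ satisfy the normalized recursion with matrices $W_k/\|W_k\|_{p,q}$ and activations

$$
t\mapsto\frac\beta{c_k}\Big[\sigma_{k,j}\Big(e_{k,j}+\frac{c_k\,t}{\beta L_k}\Big)-\sigma_{k,j}(e_{k,j})\Big].
$$

The output row becomes $c_{d-1}W_d/R$, which has norm at most one. This proves (1).

By Hölder's inequality, each normalized layer is $1$-Lipschitz for the $\ell_q$ norm and fixes zero. Hence $\|h_k(i)\|_q\le\beta B\le1$, and $f_N(i)$ is a $1$-Lipschitz function of $h_k(i)$ for every $k$. Truncating a network shows that $T_k(\mathcal N)\subset f(\mathcal N)\subset[-1,1]^m$. All these sets therefore have width at most

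$$
\Gamma:=1+G(f(\mathcal N))<\infty.
$$

Finally, let $W_{k,j}$ be row $j$ of $W_k$, and take any numbers $a_j\ge\|W_{k,j}\|_p$. Omitting terms with $a_j=0$, we have

$$
\langle w,h_k\rangle=\sum_j|w_j|a_j\,\varphi_j\Big(\frac{\langle W_{k,j},h_{k-1}\rangle}{a_j}\Big),\qquad\varphi_j(t)=\operatorname{sign}(w_j)\frac{\sigma_{k,j}(a_jt)}{a_j}.\tag{2}
$$

Each $\varphi_j$ belongs to $\Lambda$, and so does the zero function. Taking $a_j=\|W_{k,j}\|_p$ and using Hölder's inequality gives

$$
T_k(\mathcal B)\subset\operatorname{conv}\big(\Lambda\circ T_{k-1}(\mathcal B)\big).\tag{3}
$$

### D.2 Peeling at a Small Scale

**Lemma D.1 (Contraction with a variable activation).** *Let $T\subset[-1,1]^m$, and let $\Lambda'\subset\Lambda$ have uniform diameter at most $\delta\in(0,2]$. For $\eta\in(0,1]$,*

$$
G(\Lambda'\circ T)\le(1+\eta)G(T)+C\sqrt{\delta/\eta}.
$$

*Proof.* For each $l\ge1$, use (G5) to partition $\Lambda'$ into at most $\exp(C2^l/\delta)$ cells of diameter at most $\delta2^{-l}$. Attach an independent standard Gaussian to each cell. Let $\gamma_l(\varphi)$ be the variable attached to the level-$l$ cell of $\varphi$, and set

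$$
Y_\varphi=\sum_{l\ge1}\delta2^{1-l}\gamma_l(\varphi).
$$

If $\delta2^{-l}<\|\varphi-\psi\|_\infty\le\delta2^{1-l}$, then $\varphi$ and $\psi$ lie in different cells at level $l$. Thus $\mathbb E(Y_\varphi-Y_\psi)^2\ge\|\varphi-\psi\|_\infty^2$. Also,

$$
\mathbb E\sup_\varphi Y_\varphi\le\sum_{l\ge1}\delta2^{1-l}\sqrt{C2^l/\delta}\le C\sqrt\delta.
$$

For $t,t'\in T$,

$$
\|\varphi(t)-\psi(t')\|^2\le(1+\eta)\|t-t'\|^2+\frac2\eta\|\varphi-\psi\|_\infty^2.
$$

Apply (G2) to compare $X_{\varphi(t)}$ with $\sqrt{1+\eta}\,X_t+\sqrt{2/\eta}\,Y_\varphi$, taking $Y$ independent of $X$. ∎

For a partition $P$ of $[m]$, let $\Pi_P$ be the orthogonal projection onto vectors that are constant on each cell. Put $Q_P=I-\Pi_P$.

**Lemma D.2 (Local contraction).** *Let $0<\rho<1$ and $|P|\le\rho^{-4/3}$. Suppose $T\subset[-1,1]^m$ and $\|Q_Pt\|\le\rho$ for all $t\in T$.Then*

$$
G\big(Q_P(\Lambda\circ T)\big)\le(1+\sqrt\rho)\,G(Q_PT)+C\rho^{1/4}.
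$$

*Proof.* The vector $\varphi(\Pi_Pt)$ is constant on cells, so

$$
\|Q_P\varphi(t)\|\le\|\varphi(t)-\varphi(\Pi_Pt)\|\le\rho.
$$

Partition $\Lambda\times T$ into $M$ products $\Lambda'\times T'$ such that $\Lambda'$ and $\Pi_PT'$ have diameter at most $\rho$. By (G5) and a volumetric covering in dimension $|P|$, we can take

$$
\log M\le C/\rho+|P|\log(5/\rho)\le C\rho^{-3/2}.
$$

By (G3), restricting to one product costs at most $\rho\sqrt{2\log M}\le C\rho^{1/4}$.

On that product, (G1) and Lemma D.1 with $\eta=\sqrt\rho$ give

$$
G\big(Q_P(\Lambda'\circ T')\big)\le(1+\sqrt\rho)G(T')+C\rho^{1/4}.
$$

Finally, $G(T')\le G(Q_PT)+\rho\sqrt{|P|}\le G(Q_PT)+\rho^{1/3}$. ∎

For a vector-valued function $h$ on $[m]$, define

$$
\operatorname{osc}_P(h)=\big(\mathbb E\|h(i)-h(i')\|_q^2\big)^{1/2},
$$

where $i$ is uniform on $[m]$ and $i'$ is uniform on the cell of $i$. The marginal law of $i'$ is also uniform. This quantity does not increase under $1$-Lipschitz maps, and for scalar $t$ it equals $\sqrt2\|Q_Pt\|$.

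**Definition D.3 (Localization).** A triple $(\mathcal B,k,P)$, with $\varnothing\ne\mathcal B\subset\mathcal N$, is *$\rho$-localized* if $|P|\le\rho^{-4/3}$ and $\operatorname{osc}_P(h_k^N)\le\rho$ for all $N\in\mathcal B$. Let $D(\rho)$ be the least nonnegative number such that every $\rho$-localized triple satisfies

$$
G(Q_Pf(\mathcal B))\le G(Q_PT_k(\mathcal B))+D(\rho).
$$

Localization at layer $k$ implies localization at all later layers. In particular, $\|Q_Pt\|\le\rho$ whenever $t\in f(\mathcal B)$, or $t\in T_{k'}(\mathcal B)$ with $k'\ge k$. Therefore

$$
D(\rho)\le\rho\sqrt m.\tag{4}
$$

For a $\rho$-localized triple, (3) and Lemma D.2 also give

$$
G(Q_PT_{k'}(\mathcal B))\le G(Q_PT_k(\mathcal B))+C(k'-k)\Gamma\rho^{1/4}\qquad(k'\ge k).\tag{5}
$$

### D.3 Nearly Rank-One Layers

Call a matrix *$\varepsilon$-thin* if it can be written as

$$
W=uv^\top+E,\qquad\|u\|_q\le1,\quad\|v\|_p\le1,\quad\|E\|_{p,q}\le\varepsilon.
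$$

**Lemma D.4 (Thin or contracting).** *There is $c_0>0$ such that, for $0<\varepsilon<1$, every matrix with $\|W\|_{p,q}\le1$ is $\varepsilon$-thin or satisfies $\|W\|_{q\to q}\le1-c_0\varepsilon^r$.*

*Proof.* Put $c_0=2^{1-r}/(rq)$ and $\delta=c_0\varepsilon^r$. Suppose $\|x\|_q=1$ and $\|Wx\|_q>1-\delta$. Choose $v$ with $\|v\|_p=\langle v,x\rangle=1$.

Discard the zero rows. Write each remaining row as $u_jy_j$, where $\|y_j\|_p=1$ and $\langle y_j,x\rangle=1-\delta_j\in[0,1]$. Then $\sum_j|u_j|^q\le1$, and

$$
1-q\delta\le\sum_j|u_j|^q(1-\delta_j)^q\le1-\sum_j|u_j|^q\delta_j.
$$

Clarkson's inequalities (Clarkson, 1936) state that unit vectors $y,v$ in $\ell_p$ satisfy

$$
\Big\|\frac{y+v}2\Big\|_p^r+\Big\|\frac{y-v}2\Big\|_p^r\le1.
$$

Since $\|(y_j+v)/2\|_p\ge1-\delta_j/2$, we get $\|y_j-v\|_p^r\le2^{r-1}r\delta_j$. As $r\ge q$, Jensen's inequality now yields

$$
\|W-uv^\top\|_{p,q}^r\le\sum_j|u_j|^q\|y_j-v\|_p^r\le2^{r-1}rq\delta=\varepsilon^r.\qquad∎
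$$

Fix $n=\lceil15r\rceil$. Suppose that layers $\ell-n+1,\dots,\ell$ of a normalized network $N$ are $\varepsilon$-thin. Fix decompositions $W_k=u_kv_k^\top+E_k$ for these layers, and set

$$
\tau=\varepsilon^n,\qquad s_k=\langle v_k,h_{k-1}\rangle,\qquad z_N(i)=\big(\varepsilon^js_{\ell-j}(i)\big)_{j=0}^{n-1}.
$$

Tile $\mathbb R^{n+1}$ by the half-open grid cubes of side $\tau$. The *table* of $N$ is the set of cubes containing at least one of the points $(z_N(i),f_N(i))$. It does not record which sample indices fall in which cubes.

**Lemma D.5 (Structure after thin layers).** *In this setting, the following hold.*

*(a) For $i,i'\in[m]$, both $|f_N(i)-f_N(i')|$ and $\varepsilon\|h_{\ell-1}(i)-h_{\ell-1}(i')\|_q$ are at most*

$$
\|z_N(i)-z_N(i')\|_1+2\tau.
$$

*(b) The table has at most $C/\tau$ cubes. There are at most $\exp(C\tau^{-1}\log(4/\tau))$ possible tables.*

*(c) If $N$ and $N'$ have the same table, then for every $i$,*

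$$
|f_N(i)-f_{N'}(i)|\le\|z_N(i)-z_{N'}(i)\|_1+(n+3)\tau.
$$

*Proof.* Write $\Delta_k=\|h_k(i)-h_k(i')\|_q$. Each thin layer satisfies

$$
\Delta_k\le|s_k(i)-s_k(i')|+\varepsilon\Delta_{k-1}.\tag{6}
$$

Iterating and using $\Delta_{\ell-n}\le2$ gives

$$
\Delta_\ell\le|s_\ell(i)-s_\ell(i')|+\varepsilon\Delta_{\ell-1}\le\|z_N(i)-z_N(i')\|_1+2\tau.
$$

This proves (a).

For (b), put $a=\ell-n$. We construct nested partitions $P_0,\dots,P_n$ of the sample such that $h_{a+l}$ has diameter at most $(l+2)\varepsilon^l$ on each cell of $P_l$. Start with the trivial partition.

On a cell of $P_{l-1}$, the scalar $s_{a+l}$ varies by at most $(l+1)\varepsilon^{l-1}$. Split that cell into at most $(l+2)/\varepsilon$ parts on which $s_{a+l}$ varies by at most $\varepsilon^l$. Inequality (6) gives the required diameter bound.

Thus $|P_n|\le(n+2)^n/\tau$. On each final cell, every coordinate of $z_N$ varies by at most $\tau$, and $f_N$ varies by at most $(n+2)\tau$. Each cell therefore contributes at most $2^n(n+3)$ cubes. At most $(4/\tau)^{n+1}$ cubes meet $[-1,1]^{n+1}$, which gives the count of possible tables.

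For (c), choose $i'$ such that $(z_N(i'),f_N(i'))$ and $(z_{N'}(i),f_{N'}(i))$ lie in the same cube. By (a),

$$
|f_N(i)-f_{N'}(i)|\le\|z_N(i)-z_N(i')\|_1+3\tau\le\|z_N(i)-z_{N'}(i)\|_1+(n+3)\tau.\qquad∎
$$

### D.4 A Two-Scale Comparison Inequality

**Lemma D.6 (Two-scale comparison).** *Let $(f_a)_{a\in I}$ and $(Z_a)_{a\in I}$ be bounded families in finite-dimensional Euclidean spaces. Let $\delta\ge2\tau>0$ and $\theta\ge0$. Suppose that*

*(i) $\|f_a-f_b\|\le\|Z_a-Z_b\|+\tau$ for all $a,b\in I$;*

*(ii) $G(f(A))\le G(Z(A))+\theta$ for every nonempty $A\subset I$ with $\operatorname{diam}Z(A)\le\delta$.*

*Then, for a universal constant $C$,*

$$
G(f(I))\le\Big(1+\frac C{\log(\delta/\tau)}\Big)G(Z(I))+\theta.
$$

*Proof.* The hypotheses pass to subsets, so assume $I$ is finite. Apply (G4) to $Z(I)$ and pull the partitions back to $I$. Put $H=C_0G(Z(I))$. If $H\le\delta$, then $\operatorname{diam}Z(I)\le\delta$, and (ii) finishes the proof. Assume $H>\delta$.

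**Step 1: choosing small cells.** Let $J=\lfloor\log_2(\delta/\tau)\rfloor\ge1$. Call a level $\nu$ *eligible* if

$$
\sqrt{\delta\tau}\le H2^{-\nu/2}\le\delta.
$$

There are at least $J$ eligible levels, all positive. Each satisfies

$$
2^{\nu/2}\tau\le H2^{-J/2}.\tag{7}
$$

At each eligible level, select the cells $A$ with $2^{\nu/2}\operatorname{diam}Z(A)\le H/J$. By (G4) and the pigeonhole principle, the selected cells cover $I$. Hypothesis (ii) applies to each of them. By (i) and (7), both $f(A)$ and $Z(A)$ have diameter at most $3H2^{-\nu/2}/J$.

**Step 2: replacing each cell by its width.** Choose a representative $a(A)$ in each selected cell. Define

$$
\zeta_A=\max_{a\in A}X_{f_a}-X_{f_{a(A)}}-G(f(A)),
$$

and define $\zeta'_A$ in the same way with $Z$ in place of $f$. By (G3),

$$
\Pr\Big(\max_A|\zeta_A|>\frac{3Hx}J\Big)\le\sum_{\nu\ge0}2\cdot2^{2^\nu}e^{-2^\nu x^2/2}.
$$

Integrating over $x\ge2$ gives $\mathbb E\max_A|\zeta_A|\le CH/J$. The same bound holds for $\zeta'_A$.

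Put $c_A=G(Z(A))$. These estimates and (ii) imply

$$
G(f(I))\le\mathbb E\max_A\big(X_{f_{a(A)}}+c_A\big)+\theta+CH/J,\tag{8}
$$

$$
\mathbb E\max_A\big(X_{Z_{a(A)}}+c_A\big)\le G(Z(I))+CH/J.\tag{9}
$$

**Step 3: comparing the representatives.** By (i),

$$
\|f_a-f_b\|^2\le(1+1/J)\|Z_a-Z_b\|^2+2J\tau^2.
$$

Apply (G2) with the offsets $c_A$ and the comparison process

$$
\sqrt{1+1/J}\,X_{Z_{a(A)}}+\sqrt J\,\tau\gamma_A,
$$

where the $\gamma_A$ are standard Gaussians, independent of each other and of $X$. If there are $M$ selected cells, we obtain

$$
\mathbb E\max_A\big(X_{f_{a(A)}}+c_A\big)\le\mathbb E\max_A\big(X_{Z_{a(A)}}+c_A\big)+\frac{G(Z(I))}J+\tau\sqrt{2J\log M}.
$$

For the largest eligible level $\nu$, we have $\log M\le C2^\nu$. By (7), the last term is at most $CH\sqrt J\,2^{-J/2}\le CH/J$. Combining this with (8) and (9) proves the lemma. ∎

### D.5 Passing to a Smaller Scale

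**Lemma D.7 (Recursion).** *There are constants $C$ and $\rho_*\in(0,1)$, depending only on $q$, such that*

$$
D(\rho)\le D(\rho^{5/4})+\frac{C\Gamma}{\log(1/\rho)}\qquad(0<\rho\le\rho_*).
$$

*Proof.* Let $(\mathcal B,k,P)$ be $\rho$-localized, and set

$$
\rho'=\rho^{5/4},\qquad\tau=\rho^{3/2},\qquad\varepsilon=\tau^{1/n}.
$$

Since $n\ge15r\ge30$, we have $\varepsilon^{-r}\le\rho^{-1/10}$ and $\varepsilon\ge\rho^{1/20}$. We take $\rho_*$ small enough that $\varepsilon\le1/4$ and the comparisons between powers of $\rho$ below hold.

Consider the $K$ layers after layer $k$, divided into consecutive blocks of length $n$, where

$$
K=n\big\lceil c_0^{-1}\varepsilon^{-r}\log(2/\rho')\big\rceil.
$$

Then $K\rho^{1/4}\le C\rho^{1/8}$, so (5) gives

$$
G(Q_PT_{k'}(\mathcal B))\le G(Q_PT_k(\mathcal B))+C\Gamma\rho^{1/8}\qquad(k\le k'\le k+K).\tag{10}
$$

**Step 1: splitting the class.** Let $\mathcal B_0$ consist of the networks in $\mathcal B$ for which every block contains a layer that is not $\varepsilon$-thin. For each other network, take the first entirely thin block, and call its last layer $\ell$. Group these networks according to:

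- the index $\ell$;
- the table of that block;
- the cell containing $\Pi_Ps_\ell$, in a fixed partition of the unit ball of $\operatorname{range}\Pi_P$ into at most $(5/\rho)^{|P|}$ sets of diameter at most $\rho$.

By Lemma D.5(b), the logarithm of the number of groups is at most $C\rho^{-3/2}\log(1/\rho)$. The set $Q_Pf(\mathcal B)$ lies in a ball of radius $\rho$. Hence (G3) gives

$$
G(Q_Pf(\mathcal B))\le\max_{\mathcal C}G(Q_Pf(\mathcal C))+C\rho^{1/8},\tag{11}
$$

where $\mathcal C$ ranges over the nonempty groups, including $\mathcal B_0$.

**Step 2: networks without a thin block.** For $N\in\mathcal B_0$, Lemma D.4 gives

$$
\|h_{k+K}(i)\|_q\le(1-c_0\varepsilon^r)^{K/n}\le\rho'/2.
$$

Thus $(\mathcal B_0,k+K,P)$ is $\rho'$-localized. By Definition D.3 and (10),

$$
G(Q_Pf(\mathcal B_0))\le G(Q_PT_k(\mathcal B))+D(\rho')+C\Gamma\rho^{1/8}.\tag{12}
$$

**Step 3: comparing distances in another group.** Fix any other group $\mathcal C$. In the Euclidean direct sum of $n$ copies of $\mathbb R^m$, define

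$$
Z_N=(1-\varepsilon)^{-1/2}\big(\varepsilon^{j/2}s^N_{\ell-j}\big)_{j=0}^{n-1}.
$$

Write $d_{N,N'}(i)=\|z_N(i)-z_{N'}(i)\|_1$. Cauchy–Schwarz and $\sum_j\varepsilon^j\le(1-\varepsilon)^{-1}$ give $\|d_{N,N'}\|\le\|Z_N-Z_{N'}\|$. By Lemma D.5(c),

$$
\|f_N-f_{N'}\|\le\|Z_N-Z_{N'}\|+(n+3)\tau\qquad(N,N'\in\mathcal C).\tag{13}
$$

For every nonempty $\mathcal A\subset\mathcal C$, we also have

$$
G(s_\ell(\mathcal A))\le G(Z(\mathcal A))\le G(s_\ell(\mathcal A))+C\Gamma\sqrt\varepsilon.\tag{14}
$$

The first inequality follows by projecting onto the first component. The second follows by adding the widths of the components, since $G(s_{\ell-j}(\mathcal A))\le\Gamma$ for every $j$.

**Step 4: localizing small subsets.** Put $\delta=\varepsilon\rho'/4$. Let $\mathcal A\subset\mathcal C$ be nonempty with $\operatorname{diam}Z(\mathcal A)\le\delta$, and choose $N_0\in\mathcal A$. Partition the sample according to the cube containing $(z_{N_0}(i),f_{N_0}(i))$. By Lemma D.5(b), this partition $P'$ satisfies

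$$
|P'|\le C/\tau\le(\rho')^{-4/3}.
$$

If $N\in\mathcal A$ and $i,i'$ lie in the same cell of $P'$, Lemma D.5(a) gives

$$
\varepsilon\|h^N_{\ell-1}(i)-h^N_{\ell-1}(i')\|_q\le d_{N,N_0}(i)+d_{N,N_0}(i')+(n+2)\tau.
$$

Take root mean squares. Since $\tau/\varepsilon\le\rho^{29/20}$, we find

$$
\operatorname{osc}_{P'}(h^N_{\ell-1})\le\frac{2\delta+(n+2)\tau}\varepsilon\le\rho'.
$$

Therefore $(\mathcal A,\ell-1,P')$ and $(\mathcal A,\ell,P')$ are $\rho'$-localized.

By (13), $\operatorname{diam}f(\mathcal A)\le\rho'$. Hence $G(\Pi_{P'}f(\mathcal A))\le(\rho')^{1/3}$, and Definition D.3 yields

$$
G(f(\mathcal A))\le G(Q_{P'}T_\ell(\mathcal A))+D(\rho')+(\rho')^{1/3}.\tag{15}
$$

**Step 5: comparing widths on small subsets.** For a network in $\mathcal A$, write its fixed decomposition as $W_\ell=uv^\top+E$, and let $E_j$ be row $j$ of $E$. Use (2) with

$$
a_j=|u_j|+\|E_j\|_p/\sqrt\varepsilon.
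$$

Then $a_j\ge\|W_{\ell,j}\|_p$ and $\|a\|_q\le1+\sqrt\varepsilon$. The argument of $\varphi_j$ is

$$
\frac{\langle W_{\ell,j},h_{\ell-1}\rangle}{a_j}=\frac{u_j}{a_j}s_\ell+\sqrt\varepsilon\,\Big\langle\frac{E_j}{\sqrt\varepsilon\,a_j},h_{\ell-1}\Big\rangle.
$$

It belongs to the set

$$
T'=T_{\ell-1}(\mathcal A)\cap\Big([-1,1]\cdot s_\ell(\mathcal A)+\sqrt\varepsilon\,T_{\ell-1}(\mathcal A)\Big).
$$

Consequently $T_\ell(\mathcal A)\subset(1+\sqrt\varepsilon)\operatorname{conv}(\Lambda\circ T')$.

The set $U=Q_{P'}s_\ell(\mathcal A)$ lies in the ball of radius $\rho'$ about zero. By (G1), (G3) and (14),

$$
G([-1,1]\cdot U)=G(U\cup-U)\le G(U)+2\rho'\le G(Z(\mathcal A))+2\rho'.
$$

Thus $G(Q_{P'}T')\le G(Z(\mathcal A))+2\rho'+\Gamma\sqrt\varepsilon$.

Because $T'\subset T_{\ell-1}(\mathcal A)$, Lemma D.2 applies to it at scale $\rho'$. Using $G(Z(\mathcal A))\le C\Gamma$ and $(\rho')^{1/4}\le\sqrt\varepsilon$, we obtain

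$$
G(Q_{P'}T_\ell(\mathcal A))\le(1+\sqrt\varepsilon)\Big[(1+\sqrt{\rho'})G(Q_{P'}T')+C(\rho')^{1/4}\Big]\le G(Z(\mathcal A))+C\Gamma\sqrt\varepsilon.
$$

Together with (15), this gives

$$
G(f(\mathcal A))\le G(Z(\mathcal A))+D(\rho')+C\Gamma\sqrt\varepsilon.\tag{16}
$$

**Step 6: combining the comparisons.** Inequalities (13) and (16) are the hypotheses of Lemma D.6 on $\mathcal C$, with additive distance error $(n+3)\tau$. The ratio of the two scales is

$$
\frac\delta{(n+3)\tau}\ge c\rho^{-1/5}.
$$

Also, $\sqrt\varepsilon=\rho^{3/(4n)}\le C/\log(1/\rho)$. Lemma D.6 and (14) therefore give

$$
G(Q_Pf(\mathcal C))\le G(f(\mathcal C))\le G(s_\ell(\mathcal C))+D(\rho')+\frac{C\Gamma}{\log(1/\rho)}.
$$

By the construction of the group, $\Pi_Ps_\ell(\mathcal C)$ has diameter at most $\rho$. Since $s_\ell(\mathcal C)\subset T_{\ell-1}(\mathcal B)$, (G1) and (10) imply

$$
G(s_\ell(\mathcal C))\le G(Q_PT_{\ell-1}(\mathcal B))+\rho^{1/3}\le G(Q_PT_k(\mathcal B))+C\Gamma\rho^{1/8}.
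$$

Substituting these estimates and (12) into (11) proves the lemma. ∎

### D.6 Proof of Theorem 4.1

Let $\rho_0\le\rho_*$ and $\rho_{j+1}=\rho_j^{5/4}$. By (4), $D(\rho_j)\to0$. Iterating Lemma D.7 gives

$$
D(\rho_0)\le\frac{C\Gamma}{\log(1/\rho_0)}\sum_{j\ge0}\Big(\frac45\Big)^j=\frac{C_1\Gamma}{\log(1/\rho_0)},
$$

where $C_1$ depends only on $q$. Choose

$$
\rho_0=\min\{\rho_*,e^{-2C_1/\eta}\},\qquad\beta=\frac{\rho_0}{2B}.
$$

For the trivial partition $P$, the triple $(\mathcal N,0,P)$ is then $\rho_0$-localized. The set $\Pi_Pf(\mathcal N)$ lies on a line and has diameter at most $\rho_0$. Hence

$$
G(f(\mathcal N))\le G(T_0(\mathcal N))+\rho_0+\frac\eta2\big(1+G(f(\mathcal N))\big).
$$

The width is finite and $(1-\eta/2)^{-1}\le1+\eta$. Rearranging gives

$$
G(f(\mathcal N))\le(1+\eta)G(T_0(\mathcal N))+3.
$$

Now $T_0(\mathcal N)=\beta\operatorname{Lin}(\mathcal H)$. Multiply by $R/(\beta\sqrt m)$ and use (1). The additive term becomes $6BR/(\rho_0\sqrt m)$, and $6/\rho_0\le e^{C/\eta}$. ∎

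### D.7 Proof of Corollary 4.2

Apply Theorem 4.1 with $\mathcal H=\{\mathrm{id}\}$ and $\eta=1$. Computing Gaussian moments coordinatewise gives

$$
\mathbb E\Big\|\sum_ig_ix_i\Big\|_q\le C\Big(\sum_j\Big(\sum_ix_{ij}^2\Big)^{q/2}\Big)^{1/q}\le CB\,m^{1/\min(2,q)}.
$$

The second inequality is the triangle inequality in $\ell_{q/2}$ when $q\ge2$, and subadditivity of $t^{q/2}$ when $q\le2$. Divide by $m$ and use $1-1/\min(2,q)=1/\max(2,p)$. ∎

### D.8 Proof of Corollary 4.3

Subtract $h_k(0)$ from each residual representation. As in Section D.1, this replaces the activations by shifted ones that vanish at zero. The final shift is absorbed into the first bias of the network that follows the blocks.

Put $S_k=\prod_{l\le k}(1+\alpha_l)$. The centered representation after block $k$ has norm at most $BS_k$. Let $T_k\subset\mathbb R^m$ consist of its linear functionals of norm at most one, over all admissible blocks.

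Apply (2) to $\langle U_k^\top w,\sigma_k(V_kh_{k-1})\rangle$, and use Lemma D.1 after dividing by $BS_{k-1}$. For any $\eta\in(0,1]$,

$$
G(T_k)\le G(T_{k-1})+\alpha_k\Big[(1+\eta)G(T_{k-1})+CBS_{k-1}/\sqrt\eta\Big].
$$

Set $y_k=G(T_k)/(BS_k)$ and $\theta_k=\alpha_k/(1+\alpha_k)$. Then $y_0\le1$, $\sum_k\theta_k\le\log S$, and

$$
y_k\le(1+\eta\theta_k)y_{k-1}+C\theta_k/\sqrt\eta.
$$

Taking $\eta=1/(1+\log S)$ gives $y_J\le C(1+\log S)^{3/2}$. Finally, apply Theorem 4.1 with $q=2$ and $\eta=1$ to the class of centered residual features, whose norms are at most $BS$. ∎
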